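# Short Proofs of the Learnability Boundary for Determinate Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kietz and Džeroski located a boundary of efficient learnability for logic programs. Determinate programs of bounded depth and arity, with boundedly many discriminative literals per clause, are polynomially PAC-learnable. Finding even one consistent clause is PSPACE-hard without the depth bound, and NP-hard without determinacy. This paper gives short proofs of all three statements. The positive one follows by deleting unused literals, with no translation to propositional logic. The two negative ones follow from a single reduction, in which every hypothesis is read as a finite automaton.

## 1 Introduction

Inductive logic programming (ILP) constructs logic programs from examples and background knowledge. The unrestricted task is intractable, so learning systems restrict the clauses they may produce. A common restriction is determinacy, under which each variable has just one possible value once the example is given. Such restrictions are assessed by their effect on the following problem.

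**Definition 1 (ILP-problem)** *Given background knowledge $B$ and examples $E=E^+\cup E^-$, find a hypothesis in a language $LH$ that is* consistent, *i.e., covers every example in $E^+$ and none in $E^-$, or report that there is none.*

The main result of Kietz and Džeroski [10] has one positive and two negative parts, their Theorems 13, 14 and 16. These are Theorems 1, 2 and 3 below. The only outside results needed are the NP-completeness of SAT and the PSPACE-completeness of automata intersection.

Sections 2 and 3 fix the learning model and the hypothesis languages. Section 4 proves the positive result and Section 5 the negative ones. Section 6 compares the proofs with earlier ones and credits the ideas they borrow.

## 2 Learnability Model

As in [10], examples come in two forms.

In Section 4, $B$ is a set of ground facts whose arguments are constants, and examples are ground atoms of a target predicate. A clause *covers* $e$ if some substitution maps its head to $e$ and makes its body true. An atom $A$ is true if $A\in B$, and *not* $A$ is true otherwise. A *predicate definition* is a set of clauses for the target predicate, and covers whatever one of its clauses covers.

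In Section 5, $B$ is empty and examples are ground Horn clauses, each carrying its own facts in its body. A Horn clause $C$ *covers* $e$ if $C\theta\subseteq e$ for some substitution $\theta$. Horn clauses have a head and do not use *not*.

**Definition 2 (Polynomial PAC-learning)** *A learner receives $B$, parameters $\epsilon,\delta\in(0,1)$, and examples drawn independently from an arbitrary distribution and labelled by a target in $LH$. The* error *of a hypothesis is the probability that it mislabels a random example. With probability greater than $1-\delta$, the learner must output a hypothesis in $LH$ of error at most $\epsilon$. Its sample size and running time must be polynomial in $1/\epsilon$, $1/\delta$ and the sizes of $B$, the examples and the target. Coverage by its output must be decidable in polynomial time.*

## 3 Restrictions of the Hypothesis Language

Clause bodies are ordered. A clause is *function-free* if all its arguments are variables. A variable is *new* in the body literal where it first occurs, unless it occurs in the head. The other variables of that literal are *old*. A body literal without new variables is *discriminative*. Negated literals are always discriminative.

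Given an example, a *solution* of a prefix of the body is an assignment to the variables of the head and the prefix that matches the head to the example and makes the prefix true.

**Definition 3 (Determinate clause)** *A clause is* determinate *on $E$ if, for every example in $E$ and every literal $L$ with new variables, each solution of the prefix before $L$ extends in exactly one way to make $L$ true.*

*Head variables have depth $0$. The new variables of $L$ have depth one more than the greatest depth of an old variable of $L$, or depth $1$ if there is none. A determinate clause is* $ij$-determinate *if its variables have depth at most $i$ and its body predicates have arity at most $j$. It is* $k$-discriminative *if it has at most $k$ discriminative literals.*

A predicate definition has one of these properties if all its clauses do.

**Definition 4 (12-nondeterminate clause)** *A function-free clause is* 12-nondeterminate *(depth one, arity two) if it is not determinate, its predicates have arity at most two, and each variable shares a literal with a head variable.*

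In [10], constants and compound terms are also permitted in these notions. The negative results below hold with or without them.

## 4 Positive Result

Fix $i,j,k$. As in [10], clauses have the head $q(X_1,\dots,X_n)$, and their bodies use $l$ background predicates of arity at most $j$. Neither $n$ nor $l$ is fixed. Put
$$c=k(1+j+\dots+j^i).$$
Call a clause *short* if it is function-free, has at most $c$ body literals, and uses only the variables $X_1,\dots,X_n,Y_1,\dots,Y_{cj}$. The number $N$ of short clauses is polynomial:
$$N\le\bigl(2l(n+cj)^j+1\bigr)^c .$$

**Algorithm 1** *Output all short clauses that are $ij$-determinate on $E$, are $k$-discriminative, and cover no example in $E^-$.*

The algorithm works because a long clause of this kind always has literals that do nothing.

**Example 1** Let $mother(X,U)$ say that $U$ is the mother of $X$, and likewise for $father$. Suppose that
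$$sibling(X,Y)\leftarrow mother(X,U),\ father(U,V),\ mother(V,W),\ mother(Y,U)$$
is determinate on $E$. The third literal always succeeds and $W$ is never used again, so this literal can be deleted. The same is then true of the second. ⋄

**Lemma 1** *Let $C$ be a nonrecursive function-free clause that is $ij$-determinate on $E$ and $k$-discriminative. Then some short clause with the same properties covers the same examples of $E$.*

**Proof:** Say that a literal $L$ *feeds* a later literal if that literal contains a new variable of $L$.

Suppose that $L$ has new variables but feeds nothing. Fix an example in $E$ and a prefix containing $L$. Forgetting the new variables of $L$ is a bijection from the solutions of this prefix to the solutions of the same prefix without $L$. Indeed, determinacy supplies exactly one choice of values for these variables, and no later literal mentions them. Deleting $L$ therefore preserves coverage and determinacy on $E$. In the remaining literals, it changes neither the depths nor which variables are new. Delete such literals until none is left.

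Now every non-discriminative literal feeds a later one. Hence every literal starts a chain $L_0,\dots,L_t$, with $t\ge0$, in which each literal feeds the next and $L_t$ is discriminative. The new variables of $L_0,\dots,L_{t-1}$ have strictly increasing positive depths, so $t\le i$. There are at most $k$ choices for $L_t$, and each literal is fed by at most $j$ others. Thus at most $k(1+j+\dots+j^i)=c$ literals remain. Renaming the non-head variables makes the clause short. □

**Theorem 1** *For fixed $i,j,k$, the nonrecursive function-free predicate definitions that are $ij$-determinate and $k$-discriminative are polynomially PAC-learnable, whatever the distribution.*

**Proof:** A short clause has at most $cj$ non-head variables, and they range over the constants of $B$. Its coverage of an example and its determinacy on that example can therefore be decided in polynomial time by trying all assignments. So Algorithm 1 runs in polynomial time, and its output $H$ is a definition of the required kind that can be evaluated in polynomial time.

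By construction, $H$ covers no negative example. Each positive example is covered by a target clause that covers no negative example. The short clause obtained from it by Lemma 1 belongs to $H$. Thus $H$ is consistent.

There are $2^N$ sets of short clauses. A set with error greater than $\epsilon$ is consistent with $m$ random examples with probability at most $e^{-\epsilon m}$. For $m\ge (N+\ln(1/\delta))/\epsilon$, the probability that $H$ has error greater than $\epsilon$ is therefore at most $2^Ne^{-\epsilon m}<\delta$. □

Here determinacy is relative to the given examples, as in [10]. If it is instead required on all tuples of constants, Algorithm 1 can test that too, since at most $cj$ head variables occur in the body of a short clause.

## 5 Negative Results

### 5.1 Hardness of the ILP-Problem

**Theorem 2** *If the depth $i$ is unbounded, the ILP-problem for $i2$-determinate Horn clauses is PSPACE-hard.*

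**Theorem 3** *For 12-nondeterminate Horn clauses, the ILP-problem is NP-hard, and indeed PSPACE-hard.*

Both theorems hold already for deciding whether a consistent clause exists. They follow from one many-one reduction from the next problem, which Kozen [11] proved PSPACE-complete.

**Definition 5 (Automata intersection)** *Given deterministic finite automata $A_1,\dots,A_n$ with total transition functions over a common alphabet $\Sigma$, decide whether some word is accepted by all of them.*

Assume that $n\ge2$ and that the state sets are disjoint. Assume also that $\Sigma$ has a *reset letter* $r$, which takes every state to the initial state of its automaton. Adding such a letter does not change the answer, because a word containing $r$ is accepted exactly when its suffix after the last $r$ is.

**Definition 6 (Automata as clauses)** *An automaton, deterministic or not, with initial state $s$ is identified with the clause whose head is $h(s)$ and whose body has a literal $a(p,p')$ for each transition from $p$ to $p'$ on a letter $a$, and a literal $f(p)$ for each final state $p$.*

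When the states are constants, this clause is an example. When they are variables, it is a hypothesis. Conversely, every function-free Horn clause $C$ with head predicate $h$ and body predicates in $\Sigma\cup\{f\}$ is an automaton. Write $\mathcal L(C)$ for the language it accepts.

The reduction takes $E^+=\{A_1,\dots,A_n\}$ and $E^-=\{e_0\}$, where $z,u$ are new constants and
$$e_0:\qquad h(z)\leftarrow f(u),\ \ \bigl\{\,a(z,z),\ a(u,z),\ a(u,u)\ :\ a\in\Sigma\,\bigr\}.$$
The only transitions missing from $e_0$ are those from $z$ to $u$. In particular, $\mathcal L(e_0)=\emptyset$.

**Lemma 2** *Let $C$ be an automaton whose states are variables.*

*(a) If $C$ covers an automaton $A$, then $\mathcal L(C)\subseteq\mathcal L(A)$.*

*(b) $C$ covers $e_0$ if and only if $\mathcal L(C)=\emptyset$.*

**Proof:** A substitution with $C\theta\subseteq A$ maps each accepting path of $C$ to an accepting path of $A$ with the same label. This proves (a) and the **only if** direction of (b).

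For the **if** direction, map the states reachable from the initial state of $C$ to $z$, and all other states to $u$. The head goes to $h(z)$. Final states are unreachable, so they go to $u$. No transition leads from a reachable state to an unreachable one, so no literal goes to an $a(z,u)$. □

**Lemma 3** *The following are equivalent.*

1. *$A_1,\dots,A_n$ accept a common word.*
2. *Some $i2$-determinate Horn clause, for some $i$, is consistent with $E$.*
3. *Some 12-nondeterminate Horn clause is consistent with $E$.*
4. *Some Horn clause is consistent with $E$.*

**Proof:** Each of (2) and (3) trivially implies (4).

**(4) implies (1).** A consistent clause $C$ covers $A_1$ and $A_2$, which have no compound terms and share no constant. So $C$ is function-free, with head predicate $h$ and body predicates in $\Sigma\cup\{f\}$. It is therefore an automaton, and Lemma 2 gives
$$\emptyset\ne\mathcal L(C)\subseteq\mathcal L(A_1)\cap\dots\cap\mathcal L(A_n).\tag{$*$}$$

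**(1) implies (2).** For a common word $w=a_1\dots a_m$, take
$$C_w:\qquad h(X_0)\leftarrow a_1(X_0,X_1),\ \dots,\ a_m(X_{m-1},X_m),\ f(X_m).$$
The accepting run of each $A_t$ shows that $C_w$ covers it. By Lemma 2(b), $C_w$ does not cover $e_0$. It is determinate because, in every example, each state reachable from the initial state has exactly one successor for each letter.

**(1) implies (3).** Form $C'_w$ by putting $r(Y,X_0),\ r(X_1,X_0),\ \dots,\ r(X_m,X_0)$ at the front of the body of $C_w$, where $Y$ is a fresh variable. Every variable now shares a literal with $X_0$. The first literal has two solutions in $e_0$, so $C'_w$ is 12-nondeterminate. Since $r$ is a reset letter, the added literals hold in $A_t$ when $X_0$ is its initial state, whichever of its states the other variables take. So $C'_w$ covers each $A_t$. It contains $C_w$, so it does not cover $e_0$. □

The examples can be written down in polynomial time, so Lemma 3 proves Theorems 2 and 3.

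**Remark.** The reduction is insensitive to the form of the examples.

- If the examples themselves are to be determinately linked, remove the unreachable states of the $A_t$ and begin the body of $e_0$ with $g(z,u)$, for a new predicate $g$. No consistent clause can use $g$.
- If the examples are to be atoms, let $B$ be the union of their bodies and keep their heads. For function-free hypotheses the argument is unchanged. If constants are allowed, the part of a consistent clause connected to its head maps into both $A_1$ and $A_2$, and so is function-free. The rest shares no variable with it, is satisfiable in $B$, and can be dropped.

### 5.2 Nonlearnability

**Corollary 4** *Unless $RP=NP$, neither the class of Theorem 2 nor that of Theorem 3 is polynomially PAC-learnable.*

**Proof:** Let $\varphi$ be a CNF formula with $v$ variables and $n\ge2$ conjuncts. Let $A_t$ accept the bit strings of length $v$ that satisfy the $t$-th conjunct. It needs only $O(v)$ states, recording the position and whether the conjunct is already satisfied. Add the reset letter and form $E$. If $\varphi$ has a satisfying assignment $w$, then $C_w$ and $C'_w$ are consistent targets with $O(v)$ literals.

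Run a supposed learner on the uniform distribution over $E$, with $\epsilon=1/(n+2)$ and $\delta=1/2$, and stop it at its polynomial time bound. If its output is an automaton with nonempty language, find an accepted word by graph search and discard everything up to and including its last $r$, if any. Answer "yes" exactly when this produces an assignment satisfying $\varphi$.

A "yes" is always correct. If $\varphi$ is satisfiable, then with probability greater than $1/2$ the output has error below $1/|E|$ and so is consistent. By $(*)$, the answer is then "yes". Hence SAT is in $RP$. □

Applied to these automata, Lemma 3 also gives the NP-hardness in Theorem 3 directly from SAT, without Kozen's theorem.

## 6 Discussion

The proof of the positive result in [10] follows the method of Džeroski, Muggleton and Russell [7]. It generates all determinate literals level by level, bounds the number of variables by a recurrence, and builds a table of Boolean features. It then calls a $k$-DNF learner and translates the answer back into clauses. Lemma 1 makes both translations unnecessary, at the price of a larger exponent in the polynomial bounds.

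The closest earlier idea is Cohen's [5]. He bounds the number of literals on which a given literal depends, in order to rewrite constant-depth determinate clauses as clauses of constant locality. Lemma 1 uses the same count. The additional observation is that a $k$-discriminative clause shrinks to constant length by deletion alone, and so stays within its class. Filtering a polynomial list of candidates is Valiant's method [13], which De Raedt and Džeroski [6] applied to clauses of bounded size. The final union bound is that of Blumer et al. [1].

The negative results first appeared in Kietz [9]. There and in [10] they have separate proofs. The first uses two negative examples and analyses determinate linking chains to extract a word from a hypothesis. The encoding of automata and the clause $C_w$ are taken from that proof. The second adapts a SAT construction of Haussler [8] and analyses the common generalizations of the positive examples. Ten Cate, Funk, Jung and Lutz [4] give a modern variant for path queries, which first normalizes hypotheses to trees. In Section 5 the shape of the hypothesis never has to be analysed. The example $e_0$ forces any consistent clause to accept a word, so one argument serves both classes.

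Lemma 2(b) is a labelled form of the familiar fact that directed unreachability is witnessed by a homomorphism to the two-element order; see [2] for such dualities. For unrestricted conjunctive queries, Willard [14] and ten Cate and Dalmau [3] obtain the higher bound of coNEXPTIME-hardness by longer arguments based on tilings. The device of joining one element to all others, here supplied by the reset letter, also occurs in [3]. The sampling argument of Corollary 4 is due to Pitt and Valiant [12].

Finally, Corollary 15 of [10] asserts nonlearnability for unbounded depth under the weaker assumption $RP\ne PSPACE$. As noted in [4] for the corresponding corollary of [9], its derivation tacitly assumes that consistent clauses can be chosen of polynomial size. A shortest common word of the automata may be exponentially long, so that form of the corollary is not claimed here. Theorems 1–3 are unaffected, and Corollary 4 uses only small targets.
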